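# EXPLOSION RATES FOR THE STOCHASTIC LORENZ 96 FORECAST MODEL WITH A QUADRATIC CLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filters for the two-scale Lorenz 96 system often replace the fast variables by a polynomial in the slow ones. We ask whether the forecast model with closure $a_1Z+aZ^2$, taken in continuous time with positive damping and additive isotropic noise, exists for all time. With at least five sites, it explodes with positive probability for every $a\neq0$ and has no invariant probability measure. With at least nine sites, we expand the logarithm of the explosion rate as $a\to0$, all other parameters being fixed. The terms of order $a^{-2}$ and $a^{-1}$ are those of the model without advection. The next term is due to advection. For nonzero forcing it is positive and of exact order $|a|^{-1/2}$. For zero forcing it is negative, of order $|a|^{-2/5}$, and we identify its constant.

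***Index Terms*—** Lorenz 96 model, closure, data assimilation, explosion, metastability.

## 1. INTRODUCTION

Bayesian calibration of a multiscale system usually relies on a reduced model, in which a parametric closure stands for the unresolved variables. Míguez, Crisan and Mariño [1] apply a nested particle filter to an Euler discretisation of the stochastic Lorenz 96 equation with 16 sites, closure $a_1Z+aZ^2$ and a uniform prior on $[0,0.2]$ for $a$. The term $aZ^2$ does not conserve energy, and Majda and Yuan [2] showed that quadratic regression models of this kind can blow up. Here, however, the advection has the same degree as the closure and a much larger coefficient. It might disperse large values before they can grow.

We prove that it does not prevent explosion, and we determine how it changes the explosion rate for small $a$. With at least nine sites, it multiplies the rate by $\exp(\Theta(|a|^{-1/2}))$ if there is forcing and divides it by $\exp(\Theta(|a|^{-2/5}))$ if there is none. These results concern the differential equation, since the Euler chain of [1] is finite at every step.

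The closest results on explosion times that we know of are those of Groisman and Saglietti [3], who obtain the leading exponential order for a gradient system with small noise. For a fixed non-gradient drift with a smooth orthogonal decomposition, the Eyring–Kramers formulae of Lee and Seo [4] and Nectoux [5] show that the non-gradient part changes transition rates by a constant factor. These formulae do not apply here, because the scaling that makes the noise small makes the advection infinitely fast. Our argument also draws on two known features of Lorenz 96. Single-site equilibria have a Jordan block instability [6], and states supported on every third site are equilibria of the advection [7].

Section 2 introduces the model and Section 3 presents the theorems. The lower and upper bounds on the rate are proved in Sections 4 and 5, and Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1. Notation

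Sites are indexed modulo $J$. The unit vectors are $e_j$, their sum is $\mathbf 1$, and $x^2$ is the componentwise square of $x\in\mathbb R^J$. The advection is
$$B_j(x)=x_{j-1}(x_{j+1}-x_{j-2}).$$
It satisfies $x\cdot B(x)=0$ and $\operatorname{div}B=0$, and its Jacobian is denoted $B'$. Positive constants $c,C$ may change from line to line.

### 2.2. Forecast model

Let $\gamma=1+a_1>0$, $\sigma>0$ and $f\in\mathbb R$. The equation discretised in [1] is
$$dZ=[B(Z)+f\mathbf 1-\gamma Z-aZ^2]\,dt+\sigma\,dW,\tag{1}$$
where $W$ is a standard Wiener process in $\mathbb R^J$. For $a\ne0$, the substitution $Z(t)=-\operatorname{sgn}(a)\sigma\gamma^{-1/2}X(\gamma t)$ gives
$$dX=b(X)\,dt+dW,\qquad b(x)=\beta B(x)+F\mathbf 1-x+\epsilon x^2,\tag{2}$$
with
$$\epsilon=\frac{|a|\sigma}{\gamma^{3/2}},\qquad \beta=-\frac{\operatorname{sgn}(a)\sigma}{\gamma^{3/2}},\qquad F=-\frac{\operatorname{sgn}(a)f}{\sigma\sqrt\gamma}.$$
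All proofs use (2). We denote its generator by $\mathcal L$ and the hitting time of $\{|x|=r\}$ by $\tau_r$. We also set $L=\log(1/\epsilon)$, $n=\epsilon^{-1/5}$ and
$$V(r)=\frac{r^2}2-\frac{\epsilon r^3}3-Fr,\qquad \Phi=2V(1/\epsilon)=\frac{\gamma^3}{3\sigma^2a^2}+\frac{2\gamma f}{\sigma^2a}.$$

### 2.3. Explosion rate

Let $\zeta$ be the explosion time and $\tau$ the exit time from the ball $\{|Z|<\gamma/|a|\}$, which corresponds to $\{|X|<1/\epsilon\}$. We seek the explosion rate $\mathbb P(\zeta\le T)/T$ and the mean of $\tau$.

If $B$ is deleted from (1), the sites become independent diffusions in a cubic potential with barrier $(\gamma^2+4af)^{3/2}/(6a^2)$. Kramers' formula then gives the rate $e^{-\Phi+O(1)}$. Any larger departure from $e^{-\Phi}$ is therefore an effect of advection.

To state the result, put
$$\bar y(t)=\frac1{1+e^{-t}},\qquad g=1-2\bar y,\qquad \kappa=3\bar y(1-\bar y),$$
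$$\mathcal I(k)=\int_{\mathbb R}\Big[\tfrac12(\dot k-gk)^2+\kappa k^2+\sqrt{\kappa\bar y/k}\Big]dt,\qquad c_*=\inf_{0\le k\in H^1(\mathbb R)}\mathcal I(k).$$
Integration by parts turns the first two terms into $\frac12(\dot k^2+k^2)$. Since the $H^1$ norm controls $\sup k$, we have $c_*>0$. The choice $k=(1+t^2)^{-1}$ shows that $c_*<\infty$.

## 3. EXPLOSION OF THE FORECAST MODEL

### 3.1. Fixed closure

**Lemma 1.** *Let $J\ge5$ and fix $\epsilon_0>0$. There is $C_0$ such that, if $0<\epsilon\le\epsilon_0$ and the initial point satisfies*
$$x_0\ge C_0\epsilon^{-6},\qquad |x-x_0e_0|\le\epsilon^5x_0/C_0,$$
*then $\zeta\le2/(\epsilon x_0)\le1$ on the event $\{\sup_{t\le1}|W(t)|\le1\}$.*

**Proof.** Put $U=X-W$, $M=1+8|\beta|/\epsilon$ and
$$N^2=M^4U_{-2}^2+M^2U_{-1}^2+\sum_{j\ne-2,-1,0}U_j^2.$$
While $U_0\ge\max(N,1)$, we have $\dot U=\beta B(U)+\epsilon U^2+O(U_0)$. The terms of $\beta B(U)$ that contain $U_0$ contribute to $N\dot N$ the amount
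$$\beta U_0(M^2U_{-1}U_{-2}-U_1U_{-1})\le|\beta|U_0N^2/M.$$
Hence
$$\dot N\le\tfrac18\epsilon U_0N+C\epsilon^{-2}(N^2+U_0),\qquad \dot U_0\ge\epsilon U_0^2-C(N^2+U_0).$$
Choose $c$ small and then $C_0$ large. The initial point lies in $\{N\le c\epsilon^3U_0,\ U_0\ge C_0\epsilon^{-6}\}$. In this set $\dot U_0\ge\epsilon U_0^2/2$, and on its lateral boundary $\dot N\le\epsilon U_0N/4$. The solution therefore stays in the set, and $U_0$ blows up by time $2/(\epsilon x_0)$. ■

**Theorem 1.** *Let $J\ge5$ and $a\ne0$. For every $t>0$, the probability $\mathbb P_z(\zeta\le t)$ is bounded away from zero on compact sets of initial points. There is no invariant probability measure, and $|Z(t)|\to\infty$ almost surely as $t\uparrow\zeta\le\infty$.*

**Proof.** By Girsanov's theorem, the process lies in any prescribed open ball at time $t/2$ with probability bounded below on compact sets. Lemma 1 gives the first claim. The resulting loss of mass excludes an invariant probability measure.

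On $\{\zeta=\infty\}$, Lévy's zero–one law gives $\mathbb P_{Z(t)}(\zeta<\infty)\to0$, so $Z$ eventually leaves every compact set for good. On $\{\zeta<\infty\}$ the same holds because $Z-\sigma W$ solves a locally Lipschitz differential equation. ■

### 3.2. Small closure

**Theorem 2.** *Fix $J\ge9$, $\gamma,\sigma>0$, $f\in\mathbb R$, $\vartheta\in(0,1)$ and the initial point. Let $a\to0$ with a fixed sign, and let $T=T(a)$ satisfy $\log^2|a|\le T\le e^{\vartheta\Phi}$. Let $\Lambda$ be either $\mathbb P(\zeta\le T)/T$ or $1/\mathbb E\tau$, and write*
$$\log\Lambda=-\frac{\gamma^3}{3\sigma^2a^2}-\frac{2\gamma f}{\sigma^2a}+D.$$

*(i) If $f\neq0$, then*
$$\frac{4\,(\sqrt3+\operatorname{sgn}(af))}{3^{3/4}}-o(1)\ \le\ \frac{\sigma^2|a|^{1/2}}{|f|^{3/2}}\,D\ \le\ 4J^{3/4}+o(1).$$

*(ii) If $f=0$, then*
$$D=-(c_*+o(1))\Big(\frac{\gamma^3}{\sigma^2a^2}\Big)^{1/5}.$$

The theorem rests on two estimates. For $F\ne0$ define
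$$D^-=4\cdot3^{-3/4}(\sqrt3-\operatorname{sgn}F)|F|^{3/2}\epsilon^{-1/2},\qquad D^+=4J^{3/4}|F|^{3/2}\epsilon^{-1/2},$$
and for $F=0$ define $D^\pm=-c_*n^2$. From now on $J\ge9$ and $r_0\ge2$ are fixed.

**Proposition 1.** *For some $C$,*
$$p_\epsilon:=\inf_{|x|\le r_0}\mathbb P_x(\zeta\le CL)\ge\exp\{-\Phi+(1+o(1))D^-\}.$$

**Proposition 2.** *Let $\pi_R=\sup_{|x|=r_0}\mathbb P_x(\tau_R<\tau_1)$. Then $\pi_R\le\exp\{-2V(R)+O(\epsilon^{-1/2})\}$ for $r_0<R\le1/\epsilon$, and*
$$\pi_{1/\epsilon}\le\exp\{-\Phi+(1+o(1))D^+\}.$$

**Proof of Theorem 2.** Take $r_0\ge|X(0)|+2$. A passage from radius 1 to radius $r_0$ lasts at least one time unit with probability bounded below. The expected number of passages before time $T$ is thus $O(1+T)$, and
$$\mathbb P(\tau_R\le T)\le C(1+T)\pi_R.\tag{3}$$
Since $\zeta\ge\tau=\tau_{1/\epsilon}$, this gives the upper bounds for both choices of $\Lambda$.

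For the lower bound on $\mathbb P(\zeta\le T)$, choose $y_1\in(0,1)$ with $3y_1^2-2y_1^3>\vartheta$ and let $R=y_1/\epsilon$. By (3), $\mathbb P(\tau_R\le T)\to0$. On $\{|x|\le R\}$ we have $\mathcal L|x|^2\le-c|x|^2+C$, so $\mathbb E[|X(t)|^2;\tau_R>t]$ is bounded uniformly. For a large fixed $r_0$, it follows that
$$\mathbb P(\zeta>t,\ |X(t)|\le r_0)\ge\tfrac12\qquad(t\le T).$$
The Markov property at multiples of $CL$ gives $\mathbb P(\zeta\le T)\ge\frac12\lfloor T/(CL)\rfloor p_\epsilon$.

It remains to bound $\mathbb E\tau$ from above. For $1\le r=|x|\le1/\epsilon$ we have $\mathcal L|x|\le\mu(r):=C-r(1-\epsilon r)$, and $\int_1^{1/\epsilon}\mu^+=O(1)$. Define $\Upsilon$ by
$$\Upsilon'(r)=2\int_r^{1/\epsilon}\exp\Big(2\int_r^s\mu\Big)ds=O(1/\epsilon).$$
Then $\mathcal L\Upsilon(|x|)\le-1$, so the mean exit time from this annulus is $O(\epsilon^{-2})$. Each return to the unit ball is followed by an exit within time $CL$ with probability at least $p_\epsilon$. Hence $\mathbb E\tau\le C\epsilon^{-2}/p_\epsilon$. ■

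## 4. LOWER BOUND

We steer the process towards the set of Lemma 1 and estimate the relative entropy of the steering.

### 4.1. Gaussian paths

A *Gaussian path* is $Y(t)=m(t)+S(t)\eta$, where $\eta$ is a standard Gaussian vector, $m$ and $S$ are continuous and piecewise $C^1$, and $S$ is invertible. We write $\Sigma=SS^\top$. Two paths can be joined whenever their means and covariances agree, since $S$ may be multiplied on the right by a constant orthogonal matrix.

The next lemma is the Gaussian case of the known splitting of entropy into action and Fisher information; see, e.g., [8].

**Lemma 2.** *Let $Y$ be a Gaussian path on $[t_0,t_1]$ whose initial law does not depend on $\epsilon$, and let*
$$H=\int_{t_0}^{t_1}\Big[\tfrac12\mathbb E|\dot Y-b(Y)|^2+\tfrac18\operatorname{tr}\Sigma^{-1}+\tfrac12\operatorname{div}b(m)-\tfrac14\tfrac{d}{dt}\log\det\Sigma\Big]dt.$$
*Then, for $|x|\le r_0$ and every Borel set $\mathcal A\subset\mathbb R^J$,*
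$$-\log\mathbb P_x\big(X(t_1-t_0+2)\in\mathcal A\big)\le\frac{H+O(1)}{\mathbb P(Y(t_1)\in\mathcal A)}.$$

**Proof.** Start the diffusion with unit noise and drift $\dot m+(\dot SS^{-1}-\frac12\Sigma^{-1})(x-m)$ from the law of $Y(t_0)$. Its mean and covariance equations show that it has the marginals of $Y$. By Girsanov's theorem, its entropy relative to (2) is
$$\tfrac12\int\mathbb E\big|\dot Y-b(Y)-\tfrac12S^{-\top}\eta\big|^2dt.$$
This equals $H$ by Gaussian integration by parts, since $\operatorname{div}b$ is affine.

The law of $Y(t_0)$ can be reached from $x$ with entropy $O(1)$. Use Brownian motion with constant drift for one time unit, and interpolate the covariance during a second one. Finally, apply the entropy inequality $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. ■

### 4.2. Radial motion

Define $r(t)$, $y=\epsilon r$ and $\phi$ by
$$\dot r=\nu r,\qquad \nu=\sqrt{(1-y)^2+\epsilon^2},\qquad y(0)=\tfrac12,\qquad 2\phi=\nu+1-y.$$
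Let $t_0$ and $t_1$ be the times at which $r=1$ and $r=\epsilon^{-7}$. Direct calculation gives
$$\dot r+(1-2\phi)r=\epsilon r^2,\quad \dot\phi=-y\phi,\quad \phi(\phi-1+y)=\frac{\epsilon^2}4,\quad \int_{t_0}^{t_1}(1+y)\,dt=O(L).\tag{4}$$
Moreover, $y\to\bar y$ and $\phi\to1-\bar y$ locally uniformly. For a Gaussian path put
$$w=\dot Y-b(Y)-2\phi Y,\qquad \Delta=\mathbb E|Y|^2-r^2,\qquad \kappa_\epsilon=\phi(2+y-2\phi),$$
$$\mathcal E=\tfrac12\mathbb E|w|^2+\tfrac18\operatorname{tr}\Sigma^{-1}+\kappa_\epsilon\Delta+2\phi\,\mathbb E\Big[F\Big(r-\sum_j Y_j\Big)+\epsilon\Big(r^3-\sum_j Y_j^3\Big)\Big].$$

**Lemma 3.** *Suppose that $|m|=O(r)$, and that $\log\det\Sigma$ and $\phi\Delta$ are $O(L)$ at $t_0$ and $t_1$. Then $H=\Phi+\int\mathcal E\,dt+O(L)$.*

**Proof.** The last two terms of $H$ contribute $O(L)$. Since $Y\cdot B(Y)=0$,
$$\tfrac12|\dot Y-b(Y)|^2=\tfrac12|w|^2+\phi\tfrac d{dt}|Y|^2+2\phi(1-\phi)|Y|^2-2\phi\Big(F\sum Y_j+\epsilon\sum Y_j^3\Big).$$
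By (4), the first two terms of the integrand of $H$ therefore sum to
$$\mathcal E+\tfrac d{dt}(\phi\Delta)+2\phi^2r^2-2F\phi r.$$
For $y\ge1$, (4) gives $\phi r\le1$. For $y\le1$ we have $\nu=\phi+\epsilon^2/(4\phi)$ and $\phi\ge\max(1-y,\epsilon/2)$. Thus $\phi r=\dot r+O(1)$ and $\phi^2r^2=r(1-y)\dot r+O(1)$. The integral of $2\phi^2r^2-2F\phi r$ is consequently $2V(1/\epsilon)+O(L)$. ■

### 4.3. A circle of equilibria

Let
$$\mathbf c(\theta)=c_1e_0+c_2(e_{-1}+e_2),\qquad c_1=\cos\theta,\quad c_2=\sin\theta/\sqrt2.$$
Then $B(\mathbf c)=0$. The components $-2,\dots,4$ of $B'(\mathbf c)v$ are
$$c_2v_{-3},\quad c_1v_{-2},\quad c_2(v_1-v_{-2}),\quad c_1(v_2-v_{-1}),\quad -c_1v_1,\quad c_2(v_4-v_1),\quad -c_2v_3,$$
and the others vanish. After reordering, this matrix is block triangular with eigenvalues $0,\pm ic_1,\pm ic_2$. Furthermore,
$$\beta B'(\mathbf c)\mathbf h=\mathbf c'(\theta),\qquad \mathbf h=\frac{e_{-2}-e_1-e_4}{\sqrt2\,\beta}.\tag{5}$$
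Thus a small displacement along $\mathbf h$ makes the advection carry the state around the circle. To hold the state at a point of the circle, we use the low-gain feedback of [9].

**Lemma 4.** *Let $A$ be a real $J\times J$ matrix with spectrum on the imaginary axis, and let $\delta>0$. There are $\Sigma_*>0$ and $G$ such that*
$$G\Sigma_*+\Sigma_*G^\top=0,\qquad \operatorname{tr}\Sigma_*^{-1}=4J\delta,\qquad \operatorname{tr}[(G-A)\Sigma_*(G-A)^\top]\le J\delta.$$

**Proof.** Let $\Pi^{-1}=\int_0^\infty e^{-2\delta s}e^{-As}e^{-A^\top s}ds$. Then $\Pi A+A^\top\Pi+2\delta\Pi=\Pi^2$ and $\operatorname{tr}\Pi=2J\delta$. The matrix $M=A-\Pi$ satisfies $\Pi M+M^\top\Pi=-\Pi^2-2\delta\Pi$, so it is stable.

Let $\Sigma_*$ solve $M\Sigma_*+\Sigma_*M^\top=-I$. Multiplying by $\Sigma_*^{-1}$ or by $\Pi$ and taking traces gives $\operatorname{tr}\Sigma_*^{-1}=4J\delta$ and $\operatorname{tr}(\Pi\Sigma_*\Pi)\le\operatorname{tr}\Pi$. Now take $G=M+\frac12\Sigma_*^{-1}$. ■

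### 4.4. Proof of Proposition 1

Fix $\delta\in(0,1)$. In this proof $C$ does not depend on $\delta$, whereas $O(\cdot)$ and $o(\cdot)$ may. By density and dominated convergence, there is $k=k_0+\delta'/(1+t^2)$, with $0\le k_0\in C_c^\infty$ and $\delta'>0$, such that $\mathcal I(k)\le c_*+\delta$. Set
$$\psi=\frac{4\sqrt{\kappa\bar y/k}}{1+\bar y}+\frac\delta{1+t^2}.$$
If $F\neq0$, let $r_1=(\sqrt3|F|/\epsilon)^{1/2}$ and $\varsigma=\operatorname{sgn}F$. If $F=0$, let $r_1=\epsilon^{-1/4}$ and $\varsigma=1$.

The path has three stages. In the first two, $\epsilon r^2$ is bounded. Writing $Y=m+\xi$, we then have
$$w=[\dot m-b(m)-2\phi m]+\dot\xi-\beta B'(m)\xi+O(|\xi|+|\xi|^2).\tag{6}$$

*Stage 1: growth in a direction favoured by the forcing.* For $1\le r\le r_1$, take $m=r\mathbf c(\theta_*)$, where $\mathbf c(\theta_*)=\varsigma(e_{-1}+e_0+e_2)/\sqrt3$. Apply Lemma 4 to $A=\beta B'(\mathbf c(\theta_*))$. Let $\xi=r^{-1/2}\hat\xi$, where $d\hat\xi/dt=rG\hat\xi$ and $\hat\xi\sim\mathcal N(0,\Sigma_*)$.

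The bracket in (6) is $O(1)$ by (4), so
$$\mathcal E\le C\delta r-2(\sqrt3-\varsigma)\big(|F|-\epsilon r^2/\sqrt3\big)\dot r+O(1).$$
This stage contributes at most
$$-\tfrac43(\sqrt3-\varsigma)|F|r_1+C\delta r_1+O(L).\tag{7}$$

*Stage 2: turning towards one site.* During a time $\delta$, take $m=r\mathbf c(\theta)+\dot\theta\,\mathbf h$. Here $\theta$ moves smoothly from $\theta_*$ to 0, with $\dot\theta=0$ at both ends. By (5), the bracket in (6) is $O(1)$. Also $\mathbf h\perp\mathbf c$, so $|m|^2=r^2+O(1)$.

During a further time $\delta$, ending at $t_*$, take $m=re_0-Ke_{-3}$ with $K$ growing linearly from 0 to $nk(t_*)$. Here $B(m)=0$. Since $t_*\le-L/3$, both $K$ and the bracket in (6) are $o(n)$.

Throughout this stage keep $\xi$ constant with covariance $I/r_1$, except during the first and last $1/r_1$ time units. There, interpolate $\Sigma^{1/2}$ linearly to match Stages 1 and 3. The matched covariances have norm $o(1)$ and inverse of norm $O(r_1+n^2)$, as we check below for Stage 3. The interpolations therefore cost $o(r_1+n^2)$. At the remaining times $\mathcal E\le Cr_1+o(n^2)$, so the stage contributes at most $C\delta r_1+o(r_1+n^2)$.

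*Stage 3: a large value with a smaller companion.* A value $r$ at site 0 makes site $-1$ respond strongly to site $-2$. A value $-K$ at site $-3$ turns this instability into an oscillation. For $t\ge t_*$ put
$$K=nk,\qquad s^2=\frac1{n^2\psi(1+y)},\qquad \bar s^2=\frac{rs^2}K=\frac{n^2y}{k\psi(1+y)},\qquad \varrho^2=\frac1{n(1+y)},$$
and $\alpha=\dot{\bar s}/\bar s+1-2\phi$. Let the standard Gaussian vector $\eta$ rotate according to
$$\dot\eta_{-1}=\beta\sqrt{rK}\,\eta_{-2},\quad \dot\eta_{-2}=-\beta\sqrt{rK}\,\eta_{-1},\quad \dot\eta_1=\beta r\eta_2,\quad \dot\eta_2=-\beta r\eta_1,$$
its other components being constant. Define
$$\begin{aligned}
Y_{-1}&=q:=\bar s\eta_{-1},& Y_{-2}&=p:=s\eta_{-2}+\alpha q/(\beta r),\\
Y_0&=r+\varrho\eta_0,& Y_{-3}&=-K+\varrho\eta_{-3},\\
Y_1&=-p+\varrho\eta_1,& Y_2&=(1+K/r)q+\varrho\eta_2,
\end{aligned}$$
and $Y_j=\varrho\eta_j$ at the other sites.

Write $\preceq$ for a bound on Gaussian moments of any fixed order that holds up to a power of $L$. The functions $k,\psi$ and their first two derivatives are bounded, and $1/k,1/\psi=O(L^2)$. Also $K/r=O(n^{-1/4})$. Using $\frac d{dt}\log\frac y{1+y}=\frac\nu{1+y}$ and $\dot\nu=y(y-1)$, we get $\alpha\preceq1$ and $\dot\alpha\preceq1+y$. It follows that
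$$Y_{-3},Y_{-1},Y_2\preceq n,\qquad p,\ Kq/r\preceq s\preceq\varrho,$$
while $Y_0-r$ and all remaining coordinates are $\preceq\varrho$.

The definitions give
$$\dot q+(1-2\phi)q=\beta rp,\qquad \dot p+\beta Kq\preceq(1+y)s,\qquad \tfrac d{dt}(Kq/r)\preceq(n+y)s.$$
Together with the rotation of $(\eta_1,\eta_2)$, these relations cancel in $w$ the terms of $B_{-1},B_1,B_2$ that contain $r$, and the term $-Kq$ of $B_{-2}$. The leading terms of $w_0$ cancel by (4). Every other product in $B(Y)$ is $\preceq n\varrho$, because $B$ only multiplies sites at distance one or two. Therefore
$$w+\big(\dot K+(1-2\phi)K\big)e_{-3}\preceq1+(n+y)\varrho\preceq\sqrt{n(1+y)}.$$
By (4), the square of this remainder has integral $o(n^2)$. Solving for $\eta$ in terms of $Y$ gives
$$\operatorname{tr}\Sigma^{-1}=(1+o(1))s^{-2}+O(\varrho^{-2}).$$
Also $\Delta=K^2+(2+o(1))\bar s^2+O(1)$, and the last term of $\mathcal E$ is $O(n)$. At time $t_*$ we have $y=O(n^{-5/2})$ and hence $\bar s=o(1)$, as Stage 2 required.

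We now let $\epsilon\to0$. Where $y\le1$, we have $\kappa_\epsilon y\le3e^{-|t|/2}$, so dominated convergence applies. Where $y\ge1$, we have $\kappa_\epsilon\le3\epsilon$ and $\psi=O(L^{-2})$, and the contribution is $o(n^2)$ by (4). Thus
$$n^{-2}\int_{t_*}^{t_1}\mathcal E\,dt\to\int_{\mathbb R}\Big[\tfrac12(\dot k-gk)^2+\kappa k^2+\frac{\psi(1+\bar y)}8+\frac{2\kappa\bar y}{k\psi(1+\bar y)}\Big]dt\le c_*+C\delta.$$

*Conclusion.* Lemma 3 and the three stages give
$$H\le\Phi-\tfrac43(\sqrt3-\varsigma)|F|r_1+c_*n^2+(C\delta+o(1))(r_1+n^2).$$
Here $n^2=o(r_1)$ if $F\ne0$, and $r_1=o(n^2)$ if $F=0$. With probability $1-O(\epsilon^2)$, the point $Y(t_1)$ lies within distance $1/\epsilon$ of $\epsilon^{-7}e_0$, where Lemma 1 applies. Use Lemma 2 and let $\delta\to0$. ■

## 5. UPPER BOUND

This section proves Proposition 2.

### 5.1. Radial comparison

Let $\hat x$ be a unit vector with largest coordinate $\hat x_i$, and let $d=|\hat x-e_i|$. Then
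$$\sum_j\hat x_j^3\le\hat x_i=1-d^2/2,\qquad \Big|\sum_j\hat x_j-1\Big|\le\sqrt J\,d.\tag{8}$$
Consequently, with $r=|x|$,
$$\mathcal L|x|\le-V'(r)+\Gamma(r)+\frac{J-1}{2r},\qquad \Gamma(r)=\max_{0\le d\le2}\big(|F|\sqrt J\,d-\epsilon r^2d^2/2\big).$$
An elementary integration gives
$$\Gamma_*:=2\int_0^\infty\Gamma\,dr=\tfrac{8\sqrt2}3J^{3/4}|F|^{3/2}\epsilon^{-1/2}.$$
The function
$$\Psi(r)=\int_1^rs^{1-J}\exp\Big(2V(s)-2\int_0^s\Gamma\Big)ds$$
satisfies $\mathcal L\Psi(|x|)\le0$, so $\mathbb P_x(\tau_R<\tau_1)\le\Psi(|x|)/\Psi(R)$. Restricting the integral for $\Psi(R)$ to $[R-\epsilon,R]$ yields
$$\pi_R\le\exp\{-2V(R)+\Gamma_*+O(L)\}.\tag{9}$$
Since $8\sqrt2/3<4$, this proves Proposition 2 except for its second claim when $F=0$.

### 5.2. Reduction to a control problem

Let $F=0$. Then $\Psi(r)\le e^{2V(r)}$ on $[1,1/\epsilon]$, and so
$$\mathbb P_x(\tau_{1/\epsilon}<\tau_1)\le\exp\{2V(|x|)-\Phi+O(L)\}.\tag{10}$$
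Fix $\lambda>0$ and let $I=[-\lambda-2,\lambda+2]$. Start $X$ at the left end of $I$ from a point $z$ with $|z|=\bar y(-\lambda-2)/\epsilon$. Stop it at the first time $\hat t$ at which $\big|\epsilon|X|-\bar y\big|=\sqrt\epsilon$, or at the right end of $I$ if that comes first.

Put $\Xi(x)=\epsilon(|x|^3-\sum x_j^3)$ and $\mathcal K=2(1-\epsilon|x|)\Xi\ge0$. Then
$$\mathcal Le^{2V(|x|)}=(-\mathcal K+O(1))\,e^{2V(|x|)}.$$
Apply (9) with $R=|z|$, then (10) at time $\hat t$, and change measure by Girsanov's theorem. This gives
$$\pi_{1/\epsilon}\le e^{-\Phi+O(L)}\sup_z\tilde{\mathbb E}_z\exp\Big(-\int^{\hat t}\mathcal K\,dt\Big),\tag{11}$$
where the drift under $\tilde{\mathbb P}$ is $b(x)+2(1-\epsilon|x|)x$.

The Boué–Dupuis formula [10] states that, for a bounded measurable functional $\mathcal F$ of a Wiener path on a finite interval,
$$-\log\mathbb Ee^{-\mathcal F(W)}=\inf_u\mathbb E\Big[\mathcal F\Big(W+\int u\,dt\Big)+\tfrac12\int|u|^2dt\Big],$$
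the infimum being over progressively measurable controls. We therefore consider
$$dx=[\beta B(x)+(1-2\epsilon|x|)x+\epsilon x^2+u]\,dt+dW,\qquad \mathcal C=\int^{\hat t}\big(\mathcal K+\tfrac12|u|^2\big)dt.$$

**Lemma 5.** *For any starting points $z$ as above, any controls and any $\delta>0$,*
$$\liminf_{\epsilon\to0}\frac{\mathbb E\,\mathcal C}{n^2}\ge c(\lambda,\delta):=\inf_{k\in H^1}\int_{-\lambda}^\lambda\Big[\tfrac12(\dot k-gk)^2+\kappa k^2+\sqrt{\frac{\kappa\bar y}{|k|+2\delta}}\Big]dt.$$

**Proof.** We may work along a sequence on which $\mathbb E\,\mathcal C=O(n^2)$. In this proof $O$ and $o$ are understood in probability, norms are taken in time, and $\mathcal Dh$ denotes the Itô drift of $h(x(t))$.

We use two consequences of Itô's formula. First, the oscillation of $h$ is $O(\|\mathcal Dh\|_1+\|\nabla h\|_2)$. Second, if $\chi$ vanishes at the ends of the time interval and $\|\dot\chi\|_\infty=O(1)$, then
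$$\int\chi\,\mathcal Dh\,dt=O(\|h\|_1+\|\nabla h\|_2).\tag{12}$$
To obtain (12), multiply Itô's identity by $\dot\chi$ and integrate. This is a pathwise operation, so $\chi$ need not be adapted.

*Step 1: localisation.* The drift of $\epsilon|x|$ is $\epsilon|x|(1-\epsilon|x|)+O(\epsilon^2(1+\Xi)+\epsilon|u|)$, and its noise has size $\epsilon$. Gronwall's lemma gives $\epsilon|x|=\bar y+O(\epsilon n)$. Hence $\hat t=\lambda+2$ with probability tending to one, and we work on that event.

Let $\rho=\min_i\big|x-|x|e_i\big|$. By (8), $\Xi\ge c\rho^2$, so $\|\rho\|_2=O(n)$. Since $|\nabla\Xi|\le C\rho$ and $|B(x)|\le Cn^5\rho$, the oscillation of $\Xi$ is $O(n^7)$. Thus $\|\rho\|_\infty=O(n^{7/2})$, whereas $|x|$ is of order $n^5$. The nearest axis therefore never changes, and we label it 0.

Write $v=x-x_0e_0$, $p=x_{-2}$, $q=x_{-1}$ and $K=-x_{-3}$. We have
$$x_0=n^5(\bar y+o(1)),\quad \frac{|v|}{x_0}=O(n^{-3/2}),\quad \mathcal K=(\kappa+o(1))|v|^2,\quad \|v\|_2+\|u\|_2=O(n).$$
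For $j\neq0$, the drift is $\mathcal Dx_j=\beta B_j+(g+o(1))x_j+u_j$.

Since $B_{-3}$ does not involve $x_0$, we get $\|K\|_\infty=O(n^2)$. Apply (12) to
$$\mathcal D(pq)=\beta x_0p^2+O\big((1+|K|)|v|^2+|v||u|\big),$$
with a nonnegative cutoff equal to one on $I'=[-\lambda-1,\lambda+1]$. Then use $\mathcal Dq^2=2\beta(x_0+K)pq+O(1+q^2+|q||u|)$ to bound the oscillation of $q^2$. On $I'$, where we work from now on, the results are
$$\|p\|_2=O(n^{-1/2}),\qquad \|q\|_\infty=O(n^{11/4}).\tag{13}$$

*Step 2: the energy of the distant sites varies slowly.* Let
$$\omega=\Big(x_3-\frac{x_2^2}{2x_0},\,x_4,\dots,x_{J-3}\Big),\qquad \hat u=(u_3,\dots,u_{J-3}).$$
The correction in the first coordinate cancels the term $-x_1x_2$ of $B_3$. Hence
$$\mathcal D\omega=\beta\hat B+g\omega+\hat u+O\big(|p||v|+n^{-3/2}(1+|v|^2+|u|)\big)+o(|v|).$$
Here $\hat B=(B_3,\dots,B_{J-3})$ is evaluated with $x_3$ replaced by the first coordinate of $\omega$, and with $x_1,x_{-2}$ replaced by zero. The sum $\omega\cdot\hat B$ telescopes to zero. By (13), the error terms have $L^1$ norm $o(n)$.

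Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Let $k$ solve $\dot k=gk+\omega\cdot\hat u/(n\langle\omega\rangle)$, with the same initial value as $\langle\omega\rangle/n$. Itô's formula and Gronwall's lemma give $\|k-\langle\omega\rangle/n\|_\infty=o(1)$. It follows that $\|k\|_{H^1}=O(1)$ and
$$\int\sum_{j=3}^{J-3}\big(\tfrac12u_j^2+\kappa x_j^2\big)\ge n^2\int\big[\tfrac12(\dot k-gk)^2+\kappa k^2\big]-o(n^2).\tag{14}$$
Since $J\ge9$, the variables $x_{-5},x_{-4},x_{-3}$ are coordinates of $\omega$. They are thus uniformly $O(n)$, and $|K|\le n(|k|+o(1))$.

*Step 3: three averaged relations.* For $\chi\ge0$ as in (12), we claim that
$$\int\chi q^2=\int\chi qx_2+o(n^2),\tag{15}$$
$$n^4\int\chi\bar yp^2\le\int\chi|k|q^2+o(n^2),\tag{16}$$
$$-2\int\chi pu_{-2}=\int\chi+o(1).\tag{17}$$

For (15), use (13) and apply (12), with weight $\chi/\bar y$, to
$$\mathcal D(qx_1)=\beta x_0[q(x_2-q)+px_1]+O(n|v|^2+|v||u|).$$

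For (16), let $\tilde q=q-x_{-4}$ and $\varphi=x_{-4}\tanh K$. Then $\mathcal D\varphi=O(n^2|v|+n|u|+n)$. By (13), up to an error of $L^1$ norm $O(n^{5/2})$,
$$\mathcal D[p(q+\varphi)]=\beta x_0p^2-\beta K\tilde q(q+\varphi).$$
If $\tanh K$ is replaced by $\operatorname{sgn}K$, the product $K\tilde q(q+\varphi)$ becomes $K(q^2-x_{-4}^2)$ for $K>0$ and $K\tilde q^2$ for $K<0$. The replacement changes it by $O(|v|^2)$. The product is therefore at most $|K|q^2+O(|v|^2)$, and (12) gives (16).

For (17), take $h=p^2+K\tilde q^2/x_0$. By (13), $\|h\|_1+\|\nabla h\|_2=o(1)$. The relevant drifts are
$$\begin{aligned}
\mathcal Dp^2&=1+2pu_{-2}-2\beta Kp\tilde q+O(p^2),&\mathcal D\tilde q&=\beta x_0p+O(n|v|+|u|),\\
\mathcal DK&=O(n^2+n|p|+|u|),&\mathcal Dx_0&=O(n^5+|v|^2+|u|).
\end{aligned}$$
The terms in $Kp\tilde q$ cancel in $\mathcal Dh$. By (13), the remaining contributions of $\mathcal D\tilde q$, $\mathcal DK$ and $\mathcal Dx_0$ have $L^1$ norms $O(n^{-1})$, $O(n^{-1/4})$ and $O(n^{-3/2})$, respectively. The Laplacian of $K\tilde q^2/x_0$ is $O(n^{-4})$. Hence $\|\mathcal Dh-1-2pu_{-2}\|_1=o(1)$, and (12) gives (17).

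*Step 4: the cost of confinement.* Since $\|k\|_{H^1}=O(1)$, mollification gives a smooth $\bar k$ with $|k|+\delta\le\bar k\le|k|+2\delta$ and derivative $O(1)$. Let $\chi_0$ be a cutoff on $I'$ with values in $[0,1]$, equal to one on $[-\lambda,\lambda]$. Put $\chi=2\chi_0\sqrt{\kappa\bar y/\bar k}$. Completing the square gives
$$\tfrac12u_{-2}^2\ge-n^2\chi pu_{-2}-\tfrac12n^4\chi^2p^2.$$
By (16) with weight $\chi^2/\bar y$, and then by (15),
$$\tfrac12n^4\int\chi^2p^2\le2\int\chi_0^2\kappa q^2+o(n^2)\le\int\kappa(q^2+x_2^2)+o(n^2).$$
Together with (17), this yields
$$\int\big[\tfrac12u_{-2}^2+\kappa(q^2+x_2^2)\big]\ge n^2\int\chi_0\sqrt{\kappa\bar y/\bar k}-o(n^2).$$
Adding (14), we find $\mathcal C\ge n^2(c(\lambda,\delta)-o(1))$ in probability. Since $\mathcal C\ge0$, the bound passes to expectations. ■

### 5.3. End of the proof of Proposition 2

By (11) and Lemma 5, it remains to show that $\liminf_{\lambda\to\infty}c(\lambda,1/\lambda)\ge c_*$. Near-minimisers may be taken nonnegative, and they are bounded in $H^1_{\rm loc}$. By weak lower semicontinuity and Fatou's lemma, a subsequential limit $k$ satisfies
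$$\mathcal I(k)\le\liminf_{\lambda\to\infty}c(\lambda,1/\lambda)<\infty.$$
In particular, $\dot k-gk\in L^2(\mathbb R)$. For large $t$ we have $g\le-\frac12$, and hence
$$\tfrac12\tfrac d{dt}k^2\le-\tfrac14k^2+(\dot k-gk)^2.$$
Thus $k$ is square integrable near $+\infty$. Reversing time gives the same conclusion near $-\infty$. Therefore $k\in H^1(\mathbb R)$ and $\mathcal I(k)\ge c_*$. ■

## 6. CONCLUSIONS

For almost every parameter under the prior of [1], the continuous-time forecast model has a transition kernel that loses mass, and it has no stationary distribution. For $J\ge9$ and $a\to0$, we have obtained the first two terms of the logarithm of its explosion rate, together with the sign and order of the third. Without forcing we have also found the constant of the third term, which does not depend on $J$.

The expansion holds with all other parameters fixed, so it should not be read as a numerical estimate over the whole prior range. We have not determined the constant of the $|a|^{-1/2}$ term. Nor have we shown that the almost sure divergence in Theorem 1 always takes place in finite time.
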